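# Equilibrium and bubbles under drawdown constraints on discounted wealth

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study an infinite horizon exchange economy, with complete markets and Brownian information, in which investors must keep their discounted wealth above a fraction of its running maximum. If at least one investor is constrained, the stock carries a bubble in every equilibrium, and we identify this bubble. We then prove that there is exactly one equilibrium in two cases: any number of logarithmic investors with different discount rates and drawdown limits, and a single investor with a general utility function satisfying an integrability condition. The dividend may be any positive continuous process whose marginal utility is a semimartingale. In both cases the constraints leave the market price of risk unchanged. If moreover dividends are lognormal and relative risk aversion is constant, the equilibrium is explicit and the bank account has a singular part.

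**Key words:** drawdown constraint, Radner equilibrium, rational bubble, singular interest rate, duality.

**AMS 2020 subject classifications:** 91B50, 91G10, 91G30, 60G44.

## 1 Introduction

Portfolio choice under a drawdown constraint goes back to Grossman and Zhou [12], who maximized a long term growth rate. Their result was simplified and extended by Cvitanić and Karatzas [5]. Cherny and Obłój [4] treated nonlinear floors, and Kardaras, Obłój and Platen [18] constructed constrained numéraire portfolios. Lifetime consumption was introduced by Roche [23] for power utility. Elie and Touzi [9] solved that problem for a general class of utility functions, with the constraint imposed on discounted wealth. All these papers take prices as given.

The investor of [9] cares only about consumption, and yet she can never spend her floor. The present value of her consumption is therefore strictly smaller than her wealth. In this paper, we ask what happens when such investors have to hold the market. Do market clearing prices exist, are they determined, and where does the unspent money appear?

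The equilibrium effects of portfolio insurance were studied by Basak [2] and by Grossman and Zhou [13], for a fixed floor at a finite date. Santos and Woodford [24] ruled out bubbles on assets in positive net supply when the aggregate endowment has finite present value, under borrowing limits which never force agents to save. The closest work to ours is that of Kocherlakota [19, 20], to whom we owe the idea that lower bounds on wealth can sustain a bubble. In [20], a bubble is added to a given equilibrium by shifting exogenous solvency constraints, and consumption and state prices do not change. A different mechanism, based on strict local martingales, was found by Hugonnier [15] in the logarithmic limited participation model of Basak and Cuoco [3]. It was recently extended to power utilities by Guasoni, Larsen and Leoni [11] and Larsen [21].

In contrast with [20], a drawdown floor is generated by prices. A bubble raises the records of wealth, these raise the floors, and higher floors require a larger bubble. The floors also accrue at the interest rate, which is itself unknown. We know of no earlier equilibrium analysis of this feedback. Our results are as follows.

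- For arbitrary increasing concave utilities, the bubble in any equilibrium equals the value of the investors' ultimate floors (Theorem 3.1).
- For logarithmic investors, or for one investor with general utility, there is exactly one equilibrium (Theorem 3.2). We need only a semimartingale and an integrability condition, and no Markov or smallness assumption.
- With one investor, the stock trades at exactly its frictionless Lucas [22] price while its discounted price sets new records, although it contains a bubble. To first order in the drawdown parameter, the initial bubble is a multiple of a perpetual lookback on the frictionless price, provided that lookback has finite value (Proposition 3.1).
- For lognormal dividends and constant relative risk aversion, the equilibrium of Theorem 3.2 is explicit (Theorem 3.3). Depending on the parameters, the bubble can take over the price, become negligible, or keep a fluctuating share (Proposition 3.2).

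The key idea is that market clearing determines the price of risk before any constrained problem is solved. Each investor then faces a weighted logarithmic problem in which the interest rate does not appear. This recalls the convex program of Eisenberg and Gale [7]. We solve that problem with a monotone multiplier, a device used for borrowing constraints by He and Pagès [14] and El Karoui and Jeanblanc [8], together with a theorem of Kardaras [17]. Singular bank accounts arise for other reasons in Karatzas, Lehoczky and Shreve [16] and Detemple and Serrat [6].

Section 2 formulates the problem and Section 3 states the results. Section 4 gives the formal argument which suggests the solution. The proofs are in Section 5.

## 2 Problem formulation

We work on a probability space $(\Omega,\mathcal F,\mathbb P)$ with the augmented filtration $\{\mathcal F_t\}$ of a finite-dimensional Brownian motion $W$. All local martingales are then continuous. We write $\mathbb E_t$ for conditional expectation and $X^*_t:=\sup_{s\le t}X_s$. "Almost everywhere" refers to $dt\otimes\mathbb P$ unless another measure is named.

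### 2.1 Prices and admissible strategies

A *deflator* is a strictly positive local martingale $N$ with $N_0=1$. It corresponds to a market price of risk $\lambda$ through $dN=-N\lambda\cdot dW$.

A *bank account* is a positive right-continuous adapted process $B$ such that $\log B$ has finite variation on bounded intervals. It gives the value in goods of one unit of the account. We do not require $dB=rB\,dt$.

Wealth and consumption are measured in units of $B$. For $x\ge0$ and $\alpha\in[0,1)$, let $\mathcal A_\alpha(x)$ be the set of pairs $(C,X)$ such that $C\geq0$ is progressively measurable and locally integrable, $X$ is continuous and adapted, $X_0=x$, and

$$NX+\int_0^\cdot N_tC_t\,dt\quad\text{is a local martingale},\tag{2.1}$$

$$X\ge\alpha X^*.\tag{2.2}$$

Condition (2.1) says that $dX=-C\,dt+\vartheta\cdot(dW+\lambda\,dt)$ for some exposure $\vartheta$. Every exposure is allowed: the market is completed, if necessary, by contracts in zero net supply. For constant scalar $\lambda$, these are the admissible strategies of [9].

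The set $\mathcal A_\alpha(x)$ is convex. When $\alpha=0$, condition (2.2) reads $X\ge0$, and we call the investor unconstrained.

### 2.2 Valuation at infinity

On an infinite horizon, a deflator need not define a probability equivalent to $\mathbb P$, so we localize. Set

$$T_k:=k\wedge\inf\{t:|\log N_t|\ge k\},\qquad \mathbb Q_k:=N_{T_k}\cdot\mathbb P,\qquad k\ge1 .$$

Then $T_k<T_{k+1}$ and $T_k\uparrow\infty$. For an $\mathcal F_{T_k}$-measurable $\xi\ge0$, the expectation $\mathbb E^{\mathbb Q_l}_t[\xi]$ does not depend on $l\ge k$. We denote it by $\mathbb E^{\mathbb Q}_t[\xi]$.

We call $M$ a $\mathbb Q$-(local) martingale if $M_{\cdot\wedge T_k}$ is a $\mathbb Q_k$-(local) martingale for every $k$. Thus (2.1) says that $X+\int_0^\cdot C\,dt$ is a $\mathbb Q$-local martingale. By Doob's inequality, an increasing limit of nonnegative $\mathbb Q$-martingales with bounded initial values is a continuous $\mathbb Q$-martingale.

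For a nonnegative, nondecreasing, right-continuous adapted process $V$, define

$$\mathbb E^{\mathbb Q}_t[V_\infty]:=\lim_{k}\uparrow\mathbb E^{\mathbb Q}_t[V_{T_k}].$$

This operation is additive and commutes with increasing limits. If finite at $t=0$, it yields a $\mathbb Q$-martingale dominating $V$. Since nonnegative local martingales are supermartingales,

$$M\ge\mathbb E^{\mathbb Q}_\cdot[V_\infty]\quad\text{for every $\mathbb Q$-local martingale } M\ge V.\tag{2.3}$$

The present value of a consumption plan $C$ is

$$F_t(C):=\frac1{N_t}\mathbb E_t\int_t^\infty N_sC_s\,ds=\mathbb E_t^{\mathbb Q}\Big[\int_0^\infty C_s\,ds\Big]-\int_0^tC_s\,ds .$$

### 2.3 The equilibrium problem

There is one share of stock. It pays goods at a positive, continuous, adapted rate $\delta$. Investor $i\in\{1,\dots,n\}$ initially owns $\nu_i>0$ shares, with $\sum_i\nu_i=1$. She has a drawdown parameter $\alpha_i\in[0,1)$, a discount rate $\beta_i>0$, and a strictly increasing concave utility $U_i\in C^1(0,\infty)$, with $U_i(0):=U_i(0+)$.

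A pair $(C,X)\in\mathcal A_{\alpha_i}(\nu_i)$ is *optimal* for her if $C>0$ a.e. and, for every $(C',X')\in\mathcal A_{\alpha_i}(\nu_i)$,

$$\mathbb E\int_0^\infty e^{-\beta_it}\big[U_i(B_tC'_t)-U_i(B_tC_t)\big]dt\quad\text{exists in }[-\infty,0].\tag{2.4}$$

This is the usual notion whenever the expected utility of $BC$ is finite.

**Definition 2.1** An *equilibrium* consists of a deflator $N$, a bank account $B$, a discounted stock price $S$, and optimal pairs $(C^i,X^i)$ such that

$$B\sum_iC^i=\delta\quad\text{a.e.},\qquad \sum_iX^i=S.$$

In particular $S_0=1$, which only fixes the unit of the bank account. The pair $(\delta/B,S)$ satisfies (2.1), and the investors jointly hold the stock and nothing else. The price of the stock in goods is $BS$, and its *bubble* is

$$b:=S-F(\delta/B).$$

We write $Z^i:=(X^i)^*$, and we identify plans which agree almost everywhere.

## 3 The main results

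### 3.1 The bubble

Our first result needs no further assumption. We use the convention $0\cdot\infty=0$.

**Theorem 3.1** *In every equilibrium,*

$$b_t=\sum_i\alpha_i\,\mathbb E^{\mathbb Q}_t[Z^i_\infty]\ \ge\ \sum_i\alpha_iZ^i_t\ \ge\ \sum_i\alpha_i\nu_i,\qquad t\ge0 .$$

Unconstrained investors cannot remove this bubble. Selling the stock and buying its dividends creates a liability which never expires, and nonnegativity of wealth prevents them from spending the proceeds.

### 3.2 Assumptions

**Assumption 3.1** All investors have the same utility function $U$, and either $n=1$ or $U=\log$.

**Assumption 3.2** The process $U'(\delta)$ is a semimartingale, and $\mathbb E\int_0^\infty e^{-\beta_it}\delta_tU'(\delta_t/2)\,dt<\infty$ for every $i$.

The integrability is automatic for $U=\log$. For power utility, it says that the Lucas price is finite.

As a positive continuous semimartingale, $U'(\delta)$ factorizes uniquely as

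$$U'(\delta)=\hat N/G,\tag{3.1}$$

where $\hat N$ is a deflator and $G$ is positive, continuous and of finite variation. Define

$$m^i_t:=\frac{e^{-\beta_it}\delta_tU'(\delta_t)}{A_i},\qquad Y^i_t:=\frac1{\hat N_t}\mathbb E_t\int_t^\infty m^i_s\,ds,\tag{3.2}$$

where the constant $A_i$ is chosen so that $Y^i_0=1$. We shall see that $\nu_iY^i$ is the wealth of investor $i$ in the economy without drawdown constraints.

### 3.3 Existence and uniqueness

Given a deflator, let $\mathcal D_\alpha$ be the set of nondecreasing right-continuous adapted processes $D\ge1$ such that

$$\Lambda:=(1-\alpha)\,\mathbb E^{\mathbb Q}_\cdot[D_\infty]\quad\text{satisfies}\quad\Lambda_0\le1\ \text{ and }\ \Lambda\le D.\tag{3.3}$$

This set contains the constant $1$, and $\mathcal D_0=\{1\}$. Note that $\Lambda\ge(1-\alpha)D$.

**Lemma 3.1** *Fix a deflator, and let $m>0$ be progressively measurable with $\mathbb E\int_0^\infty m_t\,dt=1$. There is a unique $\hat D\in\mathcal D_\alpha$ such that*

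$$\mathbb E\int_0^\infty m_t\frac{D_t}{\hat D_t}\,dt\le1\quad\text{for all }D\in\mathcal D_\alpha.\tag{3.4}$$

The proof is in Section 5.2. Let $D^i$ be this process for the data $(\hat N,m^i,\alpha_i)$, and let $\Lambda^i$ be associated with it by (3.3). The following is our main result.

**Theorem 3.2** *Under Assumptions 3.1 and 3.2, there is exactly one equilibrium. Its deflator is $\hat N$, whatever the $\alpha_i$, and*

$$B_t=G_t\Big(\sum_i\frac{\nu_ie^{-\beta_it}}{A_iD^i_t}\Big)^{-1},\qquad C^i=\frac{\nu_im^i}{\hat ND^i},\qquad X^i=\frac{\nu_iY^i}{D^i}+Z^i\Big(1-\frac{\Lambda^i}{D^i}\Big).\tag{3.5}$$

*Moreover $\Lambda^i_0=1$, and*

$$\int_0^\infty(Z^i-X^i)\,dD^i=\int_0^\infty(D^i-\Lambda^i)\,dZ^i=0.\tag{3.6}$$

After time zero, $D^i$ increases only when investor $i$ is at her record. Each such increase raises the bank account. With several investors, it also lowers her share of consumption.

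### 3.4 The lognormal case

In this subsection, Assumption 3.1 holds, $W$ is scalar, and

$$d\delta_t=\delta_t(\mu\,dt+\sigma\,dW_t),\qquad U'(c)=c^{-\rho},\qquad\sigma,\rho>0.$$

Thus $\rho=1$ if $n>1$. We suppose that

$$q_i:=\beta_i-(1-\rho)\big(\mu-\tfrac12\rho\sigma^2\big)>0,$$

which is Assumption 3.2. Introduce the constants

$$\gamma_i:=\frac{2q_i}{\sigma^2},\qquad\eta_i:=\big(\rho-\tfrac12\big)\sigma^2-q_i,\qquad\kappa_i:=\min\{1,\alpha_i(1+\gamma_i)\},\qquad d_i:=\frac{1+\gamma_i-\kappa_i}{(1+\gamma_i)(1-\alpha_i)},$$

and, for $0<u\le1$, the functions

$$f_i(u):=\alpha_i+\frac1{d_i}\Big(u-\frac{\kappa_i}{1+\gamma_i}u^{1+\gamma_i}\Big),\qquad g_i(u):=\alpha_i\Big(1+\frac{1-\kappa_i}{\gamma_i+\kappa_i}u^{1+\gamma_i}\Big).$$

**Theorem 3.3** *In this setting, the equilibrium market price of risk is $\lambda=\rho\sigma$, and $Y^i_t=e^{\sigma W_t+\eta_it}$. With $R^i:=Y^i/Y^{i*}$,*

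$$D^i=d_i(Y^{i*})^{\kappa_i},\qquad C^i=\nu_iq_iY^i/D^i,\qquad Z^i=\nu_i(Y^{i*})^{1-\kappa_i},$$

$$X^i=Z^if_i(R^i),\qquad b=\sum_iZ^ig_i(R^i).$$

*The volatility of $S$ is positive a.e., so the stock and the bank account alone complete the market. If some $\alpha_i>0$, then $B$ is continuous and almost surely not absolutely continuous.*

By uniqueness, no equilibrium with an ordinary interest rate process exists in that case.

For one investor, we drop the index. Let $r:=\beta+\rho\mu-\frac12\rho(1+\rho)\sigma^2$ be the frictionless rate. The bank account and the price-dividend ratio are

$$B_t=B_0\,e^{rt}(Y^*_t)^\kappa,\qquad\frac{BS}{\delta}=\frac1q\Big(1+\frac{\alpha d}{R}-\frac{\kappa}{1+\gamma}R^\gamma\Big).$$

There are two regimes.

- If $\alpha(1+\gamma)<1$, then $d=1$. At a record, the price-dividend ratio has its Lucas value $1/q$, while the bubble makes up the fraction $\alpha(1+\gamma)/(\gamma+\alpha(1+\gamma))$ of the price. For any fixed $\alpha>0$, this fraction tends to one as $\gamma\downarrow0$.
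- If $\alpha(1+\gamma)\ge1$, then $S\le S_0$ forever. The return on the bank account no longer depends on $\alpha$, and $b\equiv\alpha$.

**Remark 3.1** For $U=\log$, each investor solves the problem of [9] with logarithmic utility and $\lambda=\sigma$, and $\gamma_i=2\beta_i/\lambda^2$. The condition $\alpha(1+\gamma)<1$ is Assumption 3.1 of [9]. Under it, the individual policy above is the limit as $p\to0$ of the power utility policy found there. With one investor, that assumption is thus exactly the condition for the discounted stock price to set new records. Policies which never raise the maximum also occur in the drawdown problem of [1].

### 3.5 Properties of the solution

We return to general dividends. For $n=1$, the frictionless bank account and the Lucas price are

$$B^0_t:=Ae^{\beta t}G_t,\qquad L_t:=B^0_tY_t=\mathbb E_t\int_t^\infty e^{-\beta(s-t)}\frac{U'(\delta_s)}{U'(\delta_t)}\delta_s\,ds .$$

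**Proposition 3.1** *Let $n=1$ and $\alpha>0$, and let Assumption 3.2 hold.*

(i) *We have $L\le BS\le L+\alpha BS^*$, and $BS=L$ holds $dS^*$-almost everywhere.*

(ii) *The ratio $B/B^0$ is nondecreasing, and $\mathbb E^{\mathbb Q}_0[(B/B^0)_\infty]=1/(1-\alpha)$. It is constant if and only if $Y\le1$.*

(iii) *We have $\alpha\le b_0\le\alpha\,\mathbb E_0^{\mathbb Q}[Y^*_\infty]$, and $b_0/\alpha\to\mathbb E_0^{\mathbb Q}[Y^*_\infty]\in[1,\infty]$ as $\alpha\downarrow0$.*

(iv) *If $S^*\equiv1$ for some $\alpha$, then $S^*\equiv1$ for every larger $\alpha$, with the same process $B/B_0$.*

By (i), comparing the stock with its Lucas price at new records reveals nothing. At those times, higher future interest lowers the value of the dividends by exactly the size of the bubble.

**Proposition 3.2** *Let Assumptions 3.1 and 3.2 hold, and let some $\alpha_i>0$.*

(i) *On the event that $Y^i_t\to0$ for all $i$, we have $b_t/S_t\to1$, and $X^j_t/S_t\to0$ for every unconstrained $j$.*

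*In the lognormal case, this event is almost sure if all $\eta_i<0$. In the lognormal case we also have the following, where $\chi_i:=\eta_i-\kappa_i\eta_i^+$.*

(ii) *If an unconstrained $j$ satisfies $\eta_j>\chi_i^+$ for every constrained $i$, then $b_t/S_t\to0$ a.s.*

(iii) *If a constrained $j$ satisfies $\eta_j>0$ and $\chi_j>\chi_i^+$ for all $i\ne j$, then $b_t/S_t$ converges in law to $g_j(R)/f_j(R)$, where $\mathbb P[R\le u]=u^{2\eta_j/\sigma^2}$ on $(0,1]$.*

For example, take lognormal dividends and logarithmic investors with a common $\beta>\sigma^2/2$. The $D^i$ converge, so every investor keeps a positive limiting share of consumption. Yet the constrained investors' share of wealth tends to one, however small their initial holdings.

## 4 Guessing the form of the equilibrium

This section is formal, and the proofs do not use it.

Write an investor's marginal utility of discounted wealth as a multiple of $ND$. Strictly between her floor and her record, she moves money freely over time, so $D$ should be constant. At the record she holds back her saving, because a new record immobilizes more capital. There $D$ should increase.

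Suppose she raises the record by one unit at time $t$. This relaxes all later restrictions on saving, which is worth $\mathbb E^{\mathbb Q}_t[D_\infty]-D_t$. It also immobilizes $\alpha$ units forever, which costs $\alpha\,\mathbb E^{\mathbb Q}_t[D_\infty]$. At an optimum the gain cannot exceed the cost, and the two are equal when the record moves. This suggests (3.3) and (3.6).

With one investor, consumption equals $\delta$, so $e^{-\beta t}U'(\delta)B$ is proportional to $ND$. Since $B$ and $D$ have finite variation, $N$ must be the factor $\hat N$ in (3.1). Then $C=\delta/B$ is proportional to $m/(\hat ND)$. This is the first order condition for maximizing $\mathbb E\int m\log C\,dt$, a problem which does not involve $B$.

## 5 The verification argument

In Sections 5.1 and 5.2, the deflator $N$ and the parameter $\alpha\in[0,1)$ are arbitrary.

### 5.1 The cost of a consumption plan

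For a progressively measurable $C\ge0$, set

$$\pi(C):=\sup_{D\in\mathcal D_\alpha}\mathbb E\int_0^\infty N_tD_tC_t\,dt .$$

**Proposition 5.1** (i) *If $(C,X)\in\mathcal A_\alpha(x)$, then $\pi(C)\le x$.*

(ii) *If $\pi(C)<\infty$, there is a unique $X$ with $(C,X)\in\mathcal A_\alpha(\pi(C))$. It satisfies*

$$X=F(C)+\alpha\,\mathbb E^{\mathbb Q}_\cdot[X^*_\infty].\tag{5.1}$$

**Proof.** **1.** Let $(C,X)\in\mathcal A_\alpha(x)$, $Z:=X^*$ and $D\in\mathcal D_\alpha$. Define

$$\Phi:=\Lambda Z-D(Z-X),\qquad K:=\int_0^\cdot(D-\Lambda)\,dZ+\int_0^\cdot(Z-X)\,dD .$$

The process $K$ is nondecreasing. Since $\Lambda\ge(1-\alpha)D$, we have $\Phi\ge D(X-\alpha Z)\ge0$. As $X$, $Z$ and $\Lambda$ are continuous, integration by parts gives

$$M:=\Phi+\int_0^\cdot DC\,dt+K=\Lambda_0x+\int_0^\cdot Z\,d\Lambda+\int_0^\cdot D_-\,(dX+C\,dt).\tag{5.2}$$

So $M$ is a $\mathbb Q$-local martingale, and (2.3) yields

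$$\mathbb E\int_0^\infty NDC\,dt+\mathbb E^{\mathbb Q}_0[K_\infty]\le\Lambda_0x\le x.\tag{5.3}$$

This proves (i).

**2.** We first finance a truncated plan. Fix $k$, and put $T:=T_k$, $C^k:=(C\wedge k)\mathbf 1_{[0,T]}$ and $F:=F(C^k)$. On bounded continuous adapted processes stopped at $T$, the map

$$\Gamma(X):=F+\alpha\,\mathbb E^{\mathbb Q_k}_\cdot[X^*_T]$$

is monotone, and it is an $\alpha$-contraction for the uniform norm. Its fixed point $X^k$ is the increasing limit of the iterates of $0$. The process $X^k+\int_0^\cdot C^kdt$ is a $\mathbb Q$-martingale, and $X^k\ge\alpha(X^k)^*$. Hence $(C^k,X^k)$ is admissible.

We claim that

$$X'\ge X^k\quad\text{whenever }(C',X')\in\mathcal A_\alpha(x')\text{ and }C'\ge C^k.\tag{5.4}$$

Indeed, the supermartingale property and (2.2) give

$$X'_{\cdot\wedge T}\ge F+\alpha\,\mathbb E^{\mathbb Q_k}_\cdot[(X')^*_T].$$

By induction, $X'_{\cdot\wedge T}$ dominates every iterate of $0$, and hence $X^k$. For $t>T$, we have $X'_t\ge\alpha(X')^*_T\ge\alpha(X^k)^*_T=X^k_t$.

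**3.** We show that $X^k_0\le\pi(C)$. In this step expectations are taken under $\mathbb Q_k$, and Stieltjes integrals include the mass at zero.

Let $\tau$ be the first time at which $X^k$ attains its maximum over $[0,T]$. It need not be a stopping time. Set $H^0:=\mathbf 1_{[0,\infty)}$. Inductively, let $H^{j+1}$ be the dual optional projection [10, Chapter VI] of $\alpha H^j_T\mathbf 1_{[\tau,\infty)}$. This is the nondecreasing right-continuous adapted process satisfying

$$\mathbb E^{\mathbb Q_k}\int\xi\,dH^{j+1}=\alpha\,\mathbb E^{\mathbb Q_k}[H^j_T\,\xi_\tau]\quad\text{for all bounded optional }\xi.\tag{5.5}$$

Taking $\xi=\mathbf 1_{(T,\infty)}$ shows that it is constant after $T$. Taking $\xi=1$, and then $\xi=\mathbf 1_E\mathbf 1_{(t,\infty)}$ with $E\in\mathcal F_t$, gives

$$\mathbb E^{\mathbb Q_k}[H^j_T]=\alpha^j,\qquad\mathbb E^{\mathbb Q_k}_t[H^{j+1}_T]-H^{j+1}_t\le\alpha\,\mathbb E^{\mathbb Q_k}_t[H^j_T].$$

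The series $D:=\sum_{j\ge0}H^j$ therefore converges uniformly a.s., and

$$\mathbb E^{\mathbb Q_k}[D_T]=\frac1{1-\alpha},\qquad\mathbb E^{\mathbb Q_k}_t[D_T]-D_t\le\alpha\,\mathbb E^{\mathbb Q_k}_t[D_T].$$

Thus $D\in\mathcal D_\alpha$.

Now integrate the equation $X^k=\Gamma(X^k)$ against the adapted process $H^j$, and use (5.5) with $\xi=X^k$:

$$\mathbb E^{\mathbb Q_k}\int(X^k-F)\,dH^j=\alpha\,\mathbb E^{\mathbb Q_k}\big[(X^k)^*_TH^j_T\big]=\mathbb E^{\mathbb Q_k}\int X^k\,dH^{j+1}.$$

The right side is at most $\|X^k\|_\infty\alpha^{j+1}$. Summing over $j$, the terms in $X^k$ telescope, and we obtain

$$X^k_0=\mathbb E^{\mathbb Q_k}\int F\,dD=\mathbb E^{\mathbb Q_k}\int_0^TD_tC^k_t\,dt\le\pi(C).$$

**4.** By (5.4), $X^k$ increases with $k$. By Step 3, the $\mathbb Q$-martingales $X^k+\int_0^\cdot C^kdt$ have bounded initial values, so they increase to a continuous $\mathbb Q$-martingale. Hence $X:=\lim_kX^k$ is continuous and $(C,X)$ satisfies (2.1). Relations (2.2) and (5.1) pass to the increasing limit. We have $X_0\le\pi(C)$, with equality by (i).

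Finally, let $(C,X')\in\mathcal A_\alpha(\pi(C))$. By (5.4), $X'-X$ is a nonnegative $\mathbb Q$-local martingale starting from zero. It therefore vanishes. □

### 5.2 The weighted logarithmic problem

We use the following form of [17, Theorem 1.1(4)]. Let $\mathcal C$ be a nonempty convex set of strictly positive random variables on a probability space, closed and bounded in probability. Then there is a unique $\hat\xi\in\mathcal C$ such that $\xi/\hat\xi$ has expectation at most one for every $\xi\in\mathcal C$.

**Proof of Lemma 3.1.** We apply this result to $\mathcal D_\alpha$ under the probability $\mathbb M:=m\,dt\otimes d\mathbb P$. Convexity is clear. Since $N_{T_k}\ge e^{-k}$, every $D\in\mathcal D_\alpha$ satisfies

$$\mathbb M[D>y]\le\mathbb M[t>T_k]+\mathbb M[D_{T_k}>y],\qquad\mathbb P[D_{T_k}>y]\le\frac{e^k}{(1-\alpha)y}.$$

The marginal of $\mathbb M$ on $\Omega$ is absolutely continuous with respect to $\mathbb P$. Choosing first $k$ and then $y$ large proves boundedness.

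For closedness, let $D^j\in\mathcal D_\alpha$ converge in $\mathbb M$-probability. Along a subsequence, $D^j_s$ has a finite limit a.s. for all $s$ in a countable dense set $I$. Define

$$D_t:=\inf_{s\in I,\,s>t}\ \lim_jD^j_s .$$

This process is nondecreasing, right-continuous, adapted and at least one. Almost surely, for all $t$,

$$D_{t-}\le\liminf_jD^j_t\le\limsup_jD^j_t\le D_t,$$

where $D_{0-}:=1$. So $D$ is a version of the limit. Since $T_k<T_{k+1}$, Fatou's lemma gives

$$(1-\alpha)\mathbb E^{\mathbb Q}_t[D_{T_k}]\le\liminf_j\,(1-\alpha)\mathbb E^{\mathbb Q}_t[D^j_{T_{k+1}}]\le D_t .$$

At $t=0$ the middle term is also at most one. Letting $k\to\infty$ shows that $D\in\mathcal D_\alpha$. □

Condition (3.4) says that $\pi(m/(N\hat D))\le1$. By Proposition 5.1(i), we obtain a verification criterion:

$$\text{if }D\in\mathcal D_\alpha\text{ and }\big(m/(ND),X\big)\in\mathcal A_\alpha(1)\text{ for some }X,\text{ then }D=\hat D.\tag{5.6}$$

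**Lemma 5.1** *In the setting of Lemma 3.1, let $\hat C:=m/(N\hat D)$.*

(i) *We have $\pi(\hat C)=1$. Moreover, $\hat C$ is the only plan $C>0$ with $\pi(C)\le1$ such that*

$$\mathbb E\int_0^\infty m\,\frac{C'}{C}\,dt\le1\quad\text{whenever }\pi(C')\le1.\tag{5.7}$$

(ii) *Let $(\hat C,\hat X)\in\mathcal A_\alpha(1)$ and $\hat Z:=\hat X^*$, and let $\hat\Lambda$ be associated with $\hat D$. Then $\hat\Lambda_0=1$, and*

$$\hat\Lambda\hat Z-\hat D(\hat Z-\hat X)=F(m/N),\qquad\int_0^\infty(\hat Z-\hat X)\,d\hat D=\int_0^\infty(\hat D-\hat\Lambda)\,d\hat Z=0.$$

**Proof.** (i) Equality holds in (3.4) for $D=\hat D$, so $\pi(\hat C)=1$. Also,

$$\mathbb E\int_0^\infty m\,C'/\hat C\,dt=\mathbb E\int_0^\infty N\hat DC'\,dt\le\pi(C'),$$

which gives (5.7) for $\hat C$. If $C$ is another such plan, then $C/\hat C+\hat C/C$ has $\mathbb M$-expectation at most two. This forces $C=\hat C$.

(ii) For $(\hat C,\hat X,\hat D)$, the first term of (5.3) equals one. Hence $\hat\Lambda_0=1$ and $K=0$. By (2.3), the process $M-\mathbb E^{\mathbb Q}_\cdot[\int_0^\infty\hat D\hat C\,dt]$ is a nonnegative $\mathbb Q$-local martingale. It starts from zero, so it vanishes. By (5.2), $\Phi=F(\hat D\hat C)=F(m/N)$. □

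### 5.3 Proofs of Theorems 3.1 and 3.2

**Proof of Theorem 3.1.** Let $\pi_i$ be the cost functional for $\alpha_i$. We have $0<\pi_i(C^i)\le\nu_i$. If the second inequality were strict, Proposition 5.1(ii) would finance the strictly larger plan $\nu_iC^i/\pi_i(C^i)$, contradicting (2.4). So $\pi_i(C^i)=\nu_i$, and $X^i$ satisfies (5.1). Sum over $i$ and use $\sum_iC^i=\delta/B$. □

**Proof of Theorem 3.2.** Consider any positive allocation of goods $(c^i)$ with $\sum_ic^i=\delta$. Assumption 3.1 gives

$$e^{-\beta_it}c^i_tU'(c^i_t)=A_im^i_t,\tag{5.8}$$

because either $c^i=\delta$ or $cU'(c)\equiv1$.

**1. Existence.** Take the deflator $\hat N$, and define $B$ and $C^i$ by (3.5). Then $B$ is a bank account, and $B\sum_iC^i=\delta$ by (3.1) and (3.2). Proposition 5.1 and Lemma 5.1, scaled by $\nu_i$, provide $X^i$ with $(C^i,X^i)\in\mathcal A_{\alpha_i}(\nu_i)$. They also give $\Lambda_0^i=1$, the last identity in (3.5), and (3.6). Set $S:=\sum_iX^i$.

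For any $(C',X')\in\mathcal A_{\alpha_i}(\nu_i)$, concavity and (5.8) give

$$e^{-\beta_it}\big[U(BC')-U(BC^i)\big]\le A_im^i\Big(\frac{C'}{C^i}-1\Big).$$

By (5.7), the right side is integrable with nonpositive integral. This proves (2.4).

**2. The first order condition.** Consider now any equilibrium, with deflator $N$, bank account $B$ and plans $C^i$. Fix $(C',X')\in\mathcal A_{\alpha_i}(\nu_i)$, and put $c:=BC^i$ and $c':=BC'$. For $0<\varepsilon\le\frac12$, let

$$\Delta_\varepsilon:=\varepsilon^{-1}e^{-\beta_it}\big[U(c+\varepsilon(c'-c))-U(c)\big].$$

By convexity of $\mathcal A_{\alpha_i}(\nu_i)$ and optimality, $\mathbb E\int_0^\infty\Delta_\varepsilon\,dt\le0$. As $\varepsilon\downarrow0$, the quotient $\Delta_\varepsilon$ increases to $A_im^i(C'/C^i-1)$.

It is bounded below by $2e^{-\beta_it}[U(c/2)-U(c)]$, which is integrable. For $U=\log$ this is immediate. For $n=1$ it follows from Assumption 3.2, since $U(\delta)-U(\delta/2)\le\frac\delta2U'(\delta/2)$.

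By monotone convergence, $\mathbb E\int_0^\infty m^iC'/C^i\,dt\le1$. Every nonzero plan of cost at most $\nu_i$ can be scaled up to cost $\nu_i$, and can then be financed. So $C^i/\nu_i$ satisfies (5.7), and Lemma 5.1 yields

$$C^i=\frac{\nu_im^i}{N\tilde D^i},$$

where $\tilde D^i$ is the process of Lemma 3.1 for the data $(N,m^i,\alpha_i)$.

**3. Uniqueness.** Insert this expression into the clearing condition. By (3.1) and (3.2),

$$V_t:=\frac{N_t}{\hat N_t}=\frac{B_t}{G_t}\sum_i\frac{\nu_ie^{-\beta_it}}{A_i\tilde D^i_t}.$$

This holds a.e., and then for all $t$ by right-continuity. So $V$ is continuous and of finite variation. The same is true of the local martingale

$$\int_0^\cdot\hat N\,dV=N-1-\int_0^\cdot V\,d\hat N,$$

which must therefore vanish. Hence $V\equiv1$ and $N=\hat N$. It follows that $\tilde D^i=D^i$, so $C^i$ and $B$ are given by (3.5). Proposition 5.1(ii) then determines $X^i$, and hence $S$. □

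### 5.4 Proof of Theorem 3.3

We drop the index $i$ and put $W^\lambda_t:=W_t+\lambda t$, with $\lambda=\rho\sigma$. Direct calculation gives

$$\hat N_t=e^{-\lambda W_t-\lambda^2t/2},\qquad m=q\hat NY,\qquad Y_t=e^{\sigma W_t+\eta t},\qquad dY=Y(-q\,dt+\sigma\,dW^\lambda).$$

Note that $d\ge1$, and that either $\kappa=1$ or $d=1$.

**1.** The times $T_k$ increase to infinity along every continuous path of $W$. By Girsanov's theorem and monotone convergence, we may therefore compute $\mathbb E^{\mathbb Q}$ under the law on path space which makes $W^\lambda$ a Brownian motion.

Under this law, $Y^{1+\gamma}$ is a positive martingale tending to zero. By Doob's maximal identity, the conditional probability that $Y$ exceeds $y\ge Y_t$ after time $t$ is $(Y_t/y)^{1+\gamma}$. Integrating over $y\ge Y^*_t$ gives

$$\mathbb E^{\mathbb Q}_t[(Y^*_\infty)^\theta]=(Y^*_t)^\theta\Big(1+\frac{\theta}{1+\gamma-\theta}R_t^{1+\gamma}\Big),\qquad0\le\theta\le1.\tag{5.9}$$

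Let $D:=d\,(Y^*)^\kappa$. By (5.9) with $\theta=\kappa$, we have $\Lambda\le D/d$, with equality when $R=1$. Thus $\Lambda_0=1$ and $D\in\mathcal D_\alpha$.

**2.** Let $X:=(Y^*)^{1-\kappa}f(R)$. We have

$$f(0+)=\alpha,\qquad f(1)=1,\qquad f'(u)=(1-\kappa u^\gamma)/d>0\quad\text{for }u<1.$$

Hence $X_0=1$, $X^*=(Y^*)^{1-\kappa}$ and $X\ge\alpha X^*$.

The measure $dY^*$ is carried by $\{R=1\}$. Its coefficient in Itô's formula for $X$ is thus proportional to

$$(1-\kappa)f(1)-f'(1)=(1-\kappa)(1-1/d)=0.$$

Since $Y^{1+\gamma}$ has no drift with respect to $W^\lambda$, we get

$$dX=-\frac{qY}{D}\,dt+\sigma(Y^*)^{1-\kappa}Rf'(R)\,dW^\lambda .$$

So $(m/(\hat ND),X)\in\mathcal A_\alpha(1)$, and (5.6) identifies $D$ as the optimizer. This gives the formulas for $D^i$, $C^i$, $Z^i$ and $X^i$. The formula for $b$ follows from Theorem 3.1 and (5.9) with $\theta=1-\kappa$.

**3.** The set $\{t:R_t=1\}$ is Lebesgue-null a.s. Every $X^i$, and hence $S$, therefore has positive volatility a.e. If $\alpha_i>0$, then $1/D^i$ is continuous, nonincreasing, singular and a.s. nonconstant. These singular parts have the same sign in (3.5), so they cannot cancel. □

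### 5.5 Proofs of Propositions 3.1 and 3.2

**Proof of Proposition 3.1.** Here $X=S$, $Z=S^*$ and $B=B^0D$.

(i) By (3.5), $BS=L+BS^*(1-\Lambda/D)$. The claims follow from $1-\alpha\le\Lambda/D\le1$ and (3.6).

(ii) The ratio is $D$, and the stated identity is $\Lambda_0=1$. If $D$ is constant, then $\Lambda\equiv1<D$, so $Z\equiv1$ by (3.6). Then $Y=\Lambda Z-D(Z-X)\le1$. Conversely, if $Y\le1$, apply (5.6) with $D\equiv1/(1-\alpha)$ and $X=\alpha+(1-\alpha)Y$.

(iii) We have $X=Z$ and $D=\Lambda$ at $dZ$-almost every time. At such times, (3.5) gives $Z=Y/D\le Y$. Since $Z$ is continuous and $Z_0=Y_0=1$, it follows that $Z\le Y^*$. Theorem 3.1 now gives both bounds.

The deflator and $Y$ do not depend on $\alpha$. For fixed $k$, we have $D_{T_k}\ge1$ and $\mathbb E^{\mathbb Q}_0[D_{T_k}]\le1/(1-\alpha)$. So $D_{T_k}\to1$ in probability as $\alpha\downarrow0$. By (3.5), $Z_{T_k}\ge Y^*_{T_k}/D_{T_k}$. Fatou's lemma gives

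$$\liminf_{\alpha\downarrow0}b_0/\alpha\ge\mathbb E^{\mathbb Q}_0[Y^*_{T_k}],$$

and we let $k\to\infty$.

(iv) Let $\alpha'\in(\alpha,1)$ and $h:=(1-\alpha')/(1-\alpha)$. Set

$$D':=D/h,\qquad C':=hC=m/(\hat ND'),\qquad X':=1-h(1-X).$$

Then $\Lambda'=\Lambda\le D'$, so $D'\in\mathcal D_{\alpha'}$. Since $\alpha\le X\le1$, we have $\alpha'\le X'\le1$, so $(C',X')\in\mathcal A_{\alpha'}(1)$. By (5.6), the equilibrium for $\alpha'$ has stock price $X'$ and bank account $B/h$. □

**Proof of Proposition 3.2.** (i) Since $D^i\ge1$,

$$0\le S-b=\sum_iF(C^i)\le\sum_i\nu_iY^i,$$

while $S\ge\sum_i\alpha_i\nu_i>0$. For unconstrained $j$, we have $X^j=\nu_jY^j$. Both limits follow.

In the lognormal case, $t^{-1}\log Y^i_t\to\eta_i$ and $t^{-1}\log Y^{i*}_t\to\eta_i^+$ a.s. For a constrained investor, $\alpha_iZ^i\le X^i\le Z^i$. Theorem 3.3 therefore gives

$$\lim_{t\to\infty}\frac1t\log X^i_t=\begin{cases}(1-\kappa_i)\eta_i^+=\chi_i^+&\text{if }\alpha_i>0,\\ \eta_i=\chi_i&\text{if }\alpha_i=0.\end{cases}$$

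(ii) By (5.1), each investor's contribution to $b$ is at most her wealth, and only constrained investors contribute. Their wealth is negligible compared with $X^j$.

(iii) All other investors' wealth is negligible compared with $X^j$. Hence $b_t/S_t-g_j(R^j_t)/f_j(R^j_t)\to0$ a.s. By time reversal, $-\log R^j_t$ has the law of $\sup_{s\le t}(-\sigma W_s-\eta_js)$. This converges to an exponential variable with parameter $2\eta_j/\sigma^2$. □

**Remark 5.1** For several non-logarithmic investors, (5.8) fails and the individual problems are coupled. Theorem 3.1 still applies, but we have proved neither existence nor uniqueness in that case.
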